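\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\N}{\mathcal N}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Communicating over the Quantum Torn-Paper Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a torn-paper channel whose $n$ letters are quantum systems. Each letter passes through a finite-dimensional channel $\N$, and the string is cut into ${\rm Geometric}(p_n)$-length fragments that arrive in random order, where $p_n\log n\to\alpha\in(0,\infty)$. For noiseless bits the capacity is known to be $e^{-\alpha}$. We show that for noiseless qubits the classical capacity is $\Theta(e^{-\alpha/2})$, without shared entanglement or knowledge of the tearing points. More generally, let $\kappa>0$ be the entanglement-assisted capacity of $\N$. The assisted capacity after tearing is exactly $\kappa e^{-\alpha/\kappa}$. If an input attaining $\kappa$ has positive coherent information, the unassisted classical capacity is within a factor of this that does not depend on $\alpha$. If, in addition, $\N$ is degradable and that input maximizes the coherent information, we determine the quantum capacity for an encoder that knows the tearing points. It is positive for every $\alpha$, whereas without this knowledge it vanishes for $\alpha\ge10\kappa$.
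\end{abstract}

\section{Introduction}

Suppose that a message is written along a strip of $n$ letters, that the strip is torn at random points, and that the reader gets the pieces in no particular order. Shomorony and Vahid \cite{SV} proposed this model for molecular data storage. They proved that, for bits torn with probability $p_n\sim\alpha/\log n$, the capacity is $e^{-\alpha}$. In effect, each fragment forfeits $\log n$ bits to pay for its position, and a fragment shorter than that is useless.

The same price appears with lost pieces and other length distributions \cite{RVS}, and it is now met by efficient codes \cite{LRcodes,XW}. Liu and Raviv \cite{LR} recently settled the case of a binary symmetric channel of capacity $\kappa$. Fragments then need $(\log n)/\kappa$ letters, and the capacity is $\kappa e^{-\alpha/\kappa}$. We ask whether this limit binds every storage medium, or only classical ones.

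Known tearing points give a first indication. For noiseless carriers of a fixed size, Schur--Weyl duality shows that entangled states withstand a permutation better than classical strings \cite{KK,BRS,Diebra}, and permutation-invariant codes have been studied under noise for fixed local dimension \cite{BL}. Such states are tailored to the boundaries between the carriers. On torn paper the encoder does not know these boundaries, and every tear cuts through whatever entanglement it has laid down. One might therefore expect the advantage to disappear.

We show that it survives. For noiseless qubits the critical fragment length drops from $\log n$ to $\frac12\log n$, and the capacity is $\Theta(e^{-\alpha/2})$. The code assigns to each message one random state on $(1+w)\log n$ qubits, for a parameter $w>0$, and repeats it along the whole strip. Classical repetition of this kind would store $O(\log n)$ bits. The quantum state, however, has $n^{1+w}$ parameters, so each copy reveals about $w\log n$ new bits. Identical copies need no ordering, and an intact stretch of $(\frac12+w)\log n$ qubits turns out to be worth as much as a whole copy.

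With noise, the role of $\kappa$ passes to the entanglement-assisted capacity of a letter. For sufficiently coherent letters this is so even when no entanglement is shared. The closest precedent is in identification, where a qubit also counts twice \cite{WinterID} and a positive coherent information is the relevant condition \cite{HW}. Our converse holds for every finite-dimensional channel and for inputs entangled across all fragments. It rests on a de Finetti-type inequality whose sample size is set by $\kappa$ rather than by the dimension.

\section{Problem Setting}

Fix a quantum channel $\N$ from $A$ to $B$, both of dimension at most $d<\infty$, and an isometric extension $A\to BE$. The input is a state on $A^{\otimes n}$, and the output $\Y$ is formed as follows.
\begin{enumerate}
\item The channel $\N$ acts on each letter.
\item Each gap between consecutive letters is torn independently with probability $p_n$, where $p_n\log n\to\alpha\in(0,\infty)$. We write $T$ for the tearing pattern and $N_1,\dots,N_K$ for the fragment lengths, so that $\Ex K=O(n/\log n)$.
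\item The receiver gets the fragments in uniformly random order, together with their lengths. Letters within a fragment keep their order.
\end{enumerate}
Equivalently, for each $\ell$ the receiver gets the system $\Y_\ell$ of fragments of length $\ell$, in an independent uniform order.

A classical code of rate $r$ maps $2^{nr}$ equiprobable messages to input states and decodes by measuring $\Y$. The supremum of the rates with vanishing error probability is $C$. It is $C_{\rm ea}$ if the parties may share any finite-dimensional entangled state beforehand. A quantum code of rate $r$ must deliver half of a maximally entangled state of Schmidt rank $2^{nr}$, with average fidelity tending to one. The corresponding capacity is $Q$. An encoder is \emph{informed} if it knows $T$ in advance, and $Q_{\rm inf}$ is the quantum capacity with an informed encoder.

The entanglement-assisted capacity of $\N$ itself is \cite{BSST}
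\[
\kappa=\max_\rho\,[H(A)+H(B)-H(E)],
\]
where $\rho$ is the state of $A$. We assume $\kappa>0$, which excludes only constant channels. Fix a maximizer $\rho_*$, with entropies $h_A,h_B,h_E$ and coherent information $c=h_B-h_E$. Then $\kappa=h_A+c$ and $c\le h_A$.

\medskip
\noindent{\bf Notation:} Logarithms are in base $2$, $x^+=\max(x,0)$, and $D(\cdot\|\cdot)$ is the relative entropy. A test is an operator $0\le\Lambda\le1$. The maximally mixed state on a space $\cS$ is $\pi_\cS$. Operator inverses are taken on supports. We set $f(x)=xe^{-\alpha/x}$ for $x>0$, and $f(0)=0$.

\section{Main Results}

The first theorem gives the limit for all codes.

\begin{theorem}\label{thm:ea}
For every $\N$, whether or not the encoder is informed,
\[
C_{\rm ea}=\kappa e^{-\alpha/\kappa}.
\]
\end{theorem}

For the binary symmetric channel, the upper bound is the converse of \cite{LR}. Our central result is that coherent letters come within a constant factor of this limit without assistance.

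\begin{theorem}\label{thm:un}
If $c>0$, then for every $\alpha$, with an uninformed encoder and no shared entanglement,
\[
\frac{c}{6e}\,e^{-\alpha/\kappa}\le C\le\kappa e^{-\alpha/\kappa}.
\]
For noiseless qubits, $\frac1{2e}e^{-\alpha/2}\le C\le2e^{-\alpha/2}$.
\end{theorem}

The condition $c>0$ holds whenever $\kappa>\log\dim A$. Qubit dephasing with phase-flip probability $\delta$ has $\kappa=2-h_2(\delta)$ and $c=1-h_2(\delta)$, where $h_2$ is the binary entropy. At $\delta=1/2$ this is the channel of \cite{SV}, and any $\delta<1/2$ improves the exponent. Qubit erasure with probability $\delta<1/2$ has $\kappa=2-2\delta$ and $c=1-2\delta$. In contrast, codewords that are products of letters from a fixed finite set of qubit states cannot beat $e^{-\alpha}$. Indeed, Theorem~\ref{thm:ea} applies to the channel that prepares those states, and that channel has $\kappa\le1$.

Knowing the tears is thus worth at most a constant factor for classical messages when $c>0$. For quantum messages it is decisive.

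\begin{theorem}\label{thm:q}
(a) If $c>0$, then
\[
Q_{\rm inf}\ge\tfrac12\,[f(\kappa)-f(\kappa-2c)]>0 .
\]
The first inequality is an equality if $\N$ is degradable and $\rho_*$ also maximizes the coherent information.

(b) For every $\N$, $Q=0$ when $\alpha\ge10\kappa$.
\end{theorem}

The equality covers the dephasing and erasure channels above, and gives $Q_{\rm inf}=e^{-\alpha/2}$ for noiseless qubits. To interpret it, let $R$ purify $\rho_*$. Then $I(R;B)=\kappa$ and $I(R;E)=\kappa-2c$, so tearing applies the same function $f$ to the information of the receiver and of the environment.

The proofs of Theorems~\ref{thm:ea} and \ref{thm:q}(a) apply unchanged to fragments of a fixed length $\sim(\log n)/\alpha$, with $f(x)=(x-\alpha)^+$. Under the equality conditions in (a), this noisy shuffling channel has quantum capacity
\[
\min\{c,\ (\kappa-\alpha)/2\}^+ .
\]
For $\alpha\le\kappa-2c$, losing the order then costs nothing at all.

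We do not determine the constant in Theorem~\ref{thm:un}, the decay rate of $C$ for general channels with $c\le0$, or $Q$ for small $\alpha$. Our codes are random, and we make no claim about their complexity.

\section{Converse}

We group the fragments by length, as in \cite{SV}. All lemmas are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:len}
For every $x\ge0$, in probability and in mean,
\[
F_x:=\frac1n\sum_{i=1}^K(xN_i-\log n)^+\to f(x).
\]
\end{lemma}

Within one group the shuffled inputs are exchangeable. We show that a small sample of them predicts another fragment almost as well as any outside system does. For a state $\tau$ and a Hermitian $Y$ supported on the support of $\tau$, let $\|Y\|_\tau=\|\tau^{-1/4}Y\tau^{-1/4}\|_2$.

\begin{definition}
Two states $\rho,\hat\rho$ on $UA'$ are \emph{$\theta$-close} if they have the same marginals $\rho_U,\rho_{A'}$ and, for every Hermitian $X$ on $A'$,
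\[
\big\|\tr_{A'}[(\rho-\hat\rho)(1\otimes X)]\big\|_{\rho_U}^2\le\theta\,\tr\rho_{A'}X^2 .
\]
\end{definition}

Applying a channel $\mathcal E$ to $A'$ preserves $\theta$-closeness, because $\mathcal E^*(X)^2\le\mathcal E^*(X^2)$.

\begin{lemma}\label{lem:sample}
Let $\rho$ be a state on $RA_0A_1\cdots A_{2m}$ that is invariant under permutations of the $A_j$. There is a channel $\cP$ from $G=A_1\cdots A_m$ to $R$ such that $\rho_{RA_0}$ and $(\cP\otimes{\rm id})(\rho_{GA_0})$ are $(16/m)$-close.
\end{lemma}

The next lemma converts closeness into a bound on entropies. It is used in the achievability proof as well.

\begin{lemma}\label{lem:transfer}
There is a function $0\le\eta(\ell)=o(\ell)$, depending only on $\N$, with the following property. Let $\rho,\hat\rho$ be $\theta$-close states on $UA^{\otimes\ell}$, and let $\omega,\hat\omega$ be their images under $\N^{\otimes\ell}$, with output $B'=B^{\otimes\ell}$. Then
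\[
|H(B'|U)_\omega-H(B'|U)_{\hat\omega}|\le(\kappa\ell+\log\theta)^++\eta(\ell).
\]
\end{lemma}

\subsection{The information in shuffled fragments}

Fix $T$ and any state of the input and a reference system $R$. Put $m=\lceil n/\log^5n\rceil$. Consider the $M$ fragments of one length $\ell$. Let $A_1,\dots,A_M$ be their inputs in shuffled order, and let $B_1,\dots,B_M$ be the outputs. Suppose first that $M>2m$, and define
\begin{align*}
h&=H(B_{m+1}|A_1^m),\\
\Gamma_\ell&=(\kappa\ell+\log(16/m))^++\eta(\ell).
\end{align*}
For $k\le M-2m$, the systems $A_k,\dots,A_{k+2m}$ are exchangeable jointly with $RB_1^{k-1}$. Lemmas~\ref{lem:sample} and \ref{lem:transfer}, followed by data processing for $\cP$, give
\[
H(B_k|RB_1^{k-1})\ge H(B_k|A_{k+1}^{k+m})-\Gamma_\ell=h-\Gamma_\ell .
\]
By the chain rule,
\[
H(B_1^M|R)\ge(M-2m)(h-\Gamma_\ell)-2m\ell\log d .
\]
On the other hand, strong subadditivity gives
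\begin{align*}
H(B_1^M)&\le H(B_1^m)+I(A_1^m;B_{m+1}^M)+H(B_{m+1}^M|A_1^m)\\
&\le3m\ell\log d+(M-m)h .
\end{align*}
Subtracting, and using $h\le\ell\log d$, we obtain
\begin{equation}\label{eq:one}
I(R;\Y_\ell)\le M\Gamma_\ell+6m\ell\log d .
\end{equation}
For $M\le2m$ this follows from the bound $I(R;\Y_\ell)\le2M\ell\log d$.

Now let $\Y_{\mathcal L}$ collect the fragments with lengths in a set $\mathcal L$. Expand $I(R;\Y_{\mathcal L})$ by the chain rule, and absorb the earlier groups into the reference. Use \eqref{eq:one} for $\ell\le\log^2n$ and the dimension bound for larger $\ell$. The result is
\begin{equation}\label{eq:key}
I(R;\Y_{\mathcal L})\le\sum_{i:N_i\in\mathcal L}(\kappa N_i-\log n)^++\zeta ,
\end{equation}
where
\begin{align*}
\zeta={}&K(4+5\log\log n)+\sum_i\eta(N_i)\\
&+6m\log^4n\,\log d+2\log d\sum_{i:N_i>\log^2n}N_i .
\end{align*}
The quantity $\zeta$ depends only on $T$, and $\Ex\zeta=o(n)$. For its second term, note that $\eta(\ell)\le\ep\ell+O_\ep(1)$ for every $\ep>0$.

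\subsection{Classical messages}

Let $W$ be the message and $R_0$ the receiver's share of the entangled state. Since $I(W;R_0|T)=0$, Fano's inequality and \eqref{eq:key} give
\[
nr\le I(WR_0;\Y|T)+o(n)\le n\,\Ex F_\kappa+o(n).
\]
This holds even if the input depends on $T$. By Lemma~\ref{lem:len}, $r\le f(\kappa)$, which proves the upper bounds in Theorems~\ref{thm:ea} and \ref{thm:un}.

\subsection{Quantum messages}

Let $R$ be the half of the maximally entangled state that is not sent. Information quantities below are computed for fixed $T$. Data processing and the continuity of entropy show that reliable codes satisfy
\begin{equation}\label{eq:qfano}
\Ex\,I(R;\Y)\ge2nr-o(n).
\end{equation}
We also use the inequality $I(R;U)+I(R;U')\le2H(R)=2nr$ for disjoint systems $U,U'$.

Assume the equality conditions of Theorem~\ref{thm:q}(a). Call a fragment short if $(\kappa-2c)N_i\le\log n$, and let $\Y_{\rm s}$ be the shuffled short fragments. Let $B'$ and $E'$ be the output and environment of the remaining $n'$ letters, in their original order. Then
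\begin{align*}
2I(R;\Y)-2nr&\le I(R;\Y_{\rm s}B')-I(R;E')\\
&\le I(RB';\Y_{\rm s})+I(R;B')-I(R;E').
\end{align*}
If $R'$ purifies $RB'E'$, then
\begin{multline*}
I(R;B')-I(R;E')+I(R';B')-I(R';E')\\=2[H(B')-H(E')].
\end{multline*}
Degradability gives $I(R';B')\ge I(R';E')$. It also gives $H(B')-H(E')\le cn'$, since the maximal coherent information is additive \cite{DS}. So each fragment that is not short contributes at most
\[
2cN_i=(\kappa N_i-\log n)-((\kappa-2c)N_i-\log n).
\]
Applying \eqref{eq:key} to $I(RB';\Y_{\rm s})$, we get
\[
2I(R;\Y)-2nr\le n(F_\kappa-F_{\kappa-2c})+\zeta .
\]
With \eqref{eq:qfano}, this proves $2r\le f(\kappa)-f(\kappa-2c)$.

For Theorem~\ref{thm:q}(b), the input does not depend on $T$. Let $S$ be the set of positions in fragments longer than $(\log n)/\kappa$. The chain rule and \eqref{eq:key} give $I(R;\Y)\le I(R;A_S)+\zeta$, where $A_S$ denotes the input letters in $S$.

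Divide the strip into cells of $\lfloor(\log n)/2\kappa\rfloor$ letters. The leftover letters affect the information by $O(\log n)$. Every cell that meets $S$ is untorn or adjacent to an untorn cell. Cells are untorn independently, with probability tending to $e^{-\alpha/2\kappa}\le e^{-5}<1/125$. By monotonicity we may raise this probability to $1/125$.

Take independent ${\rm Bernoulli}(1/5)$ variables $\chi_{ij}$ for $|i-j|\le1$, and declare cell $j$ untorn when $\chi_{j-1,j}=\chi_{jj}=\chi_{j+1,j}=1$. Cell $i$ can then meet $S$ only if some $\chi_{ij}$ equals $1$. These events are independent over $i$, and have probability at most $1-(4/5)^3<1/2$. So $S$ is stochastically dominated by a uniformly random union $S'$ of cells. The complement of $S'$ has the same law as $S'$, and hence $\Ex\,I(R;A_{S'})\le nr$. Now \eqref{eq:qfano} forces $r=0$.

\section{Achievability via Random Coding}

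We use the following packing bound, which allows the decoder to search over a hidden variable $z$.

\begin{lemma}\label{lem:pack}
Let $\omega$ on $R\Y$ be obtained by sending part of a bipartite state through a channel, and suppose that $\omega=\sum_zP(z)\omega^z$ is a finite mixture. Let tests $\Lambda_z$ satisfy
\begin{align*}
\sum_zP(z)\tr\omega^z\Lambda_z&\ge1-\ep,\\
\sum_z\tr(\omega_R\otimes\omega_\Y)\Lambda_z&\le\beta .
\end{align*}
Then there is an entanglement-assisted code with $\mu$ messages and error probability at most $2\ep+2/n+4n\mu\beta$. If $R$ is a classical label of the input state, this bound holds on average for the unassisted code whose codewords are drawn independently from the input ensemble.
\end{lemma}

\subsection{With shared entanglement}

Send $n$ copies of a purification of $\rho_*$, and let $\psi_{RB}$ be the resulting state of one letter. Let $z$ consist of the received list of lengths and the original positions of the fragments longer than $(\log n)/\kappa$. Suppose that the list has $k$ such fragments, with $s$ letters in total, so that $\kappa s-k\log n=nF_\kappa$. Fix $0<\ep<f(\kappa)$.

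If $F_\kappa<f(\kappa)-\ep$, set $\Lambda_z=0$. Otherwise $\Lambda_z$ checks the list of lengths, pairs the $s$ letters with the references indicated by $z$, and tests $\psi_{RB}^{\otimes s}$ against $(\psi_R\otimes\psi_B)^{\otimes s}$. By the quantum Stein lemma \cite{HP}, it can accept the former with probability $1-o(1)$ and the latter with probability at most $2^{-s(\kappa-\ep)}$.

Under $\omega_R\otimes\omega_\Y$, the paired systems are in the latter state for every $z$. Each list admits at most $n^k$ choices of positions. So Lemma~\ref{lem:pack} applies with $\beta=2^{-n(f(\kappa)-2\ep)}$, and Theorem~\ref{thm:ea} follows.

\subsection{Symmetric inputs}

From now on $c>0$. Let $\cH_L\subset A^{\otimes L}$ be spanned by the strings of eigenvectors of $\rho_*$ of one type. We choose the type so that each count differs from $L$ times the corresponding eigenvalue by less than one. Standard type estimates give
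\begin{equation}\label{eq:type}
\begin{gathered}
\log\dim\cH_L=Lh_A-O(\log L),\\
\pi_{\cH_L}\le L^{O(1)}\rho_*^{\otimes L}.
\end{gathered}
\end{equation}

\begin{definition}
A \emph{layout} consists of $M=O(n/\log n)$ blocks. Block $j$ has $L_j$ letters, of which $\ell_j$ form its \emph{window}. Both $L_j$ and $\ell_j$ are $\Theta(\log n)$, and
\begin{equation}\label{eq:layout}
2h_AL_j\ge\kappa\ell_j+\log n .
\end{equation}
\end{definition}

If $M_L$ blocks have length $L$, put
\[
\cS=\bigotimes_L{\rm Sym}^{M_L}(\cH_L),\qquad
\Delta=\sum_j(\kappa\ell_j-h_AL_j).
\]
Let $V$ apply the isometric extension of $\N$ to the $s=\sum_j\ell_j$ window letters. Their outputs form the system $\bar B$. Their environments and all letters outside the windows form $\bar E$.

\begin{lemma}\label{lem:sym}
Let $\omega=V\pi_\cS V^\dagger$ and fix $\delta>0$. There are projectors $\Pi_B$ on $\bar B$ and $\Pi_E$ on $\bar E$, each having probability $1-o(1)$ in $\omega$, such that
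\begin{align*}
\Pi_B\,\omega_{\bar B}\,\Pi_B&\le2^{-sh_B+\delta n},\\
{\rm rank}\,\Pi_E&\le2^{sh_B-\Delta+\delta n}.
\end{align*}
Moreover, $\log\dim\cS\ge\Delta-o(n)$. The estimates are uniform over layouts with the same implied constants.
\end{lemma}

\subsection{Without shared entanglement}

Choose $w>0$ with $w(h_A-c)\le c$, and set
\[
\bar L=\frac{1+w}{h_A},\qquad\bar\ell=\frac{1+2w}{\kappa}.
\]
The condition on $w$ gives $\bar\ell\le\bar L$, and $\kappa\le2h_A$ gives $\bar L<2\bar\ell$. The lengths $L=\lceil\bar L\log n\rceil$ and $\ell=\lfloor\bar\ell\log n\rfloor$ satisfy \eqref{eq:layout}, and $\kappa\ell-h_AL=w\log n-O(1)$.

For each message, draw an independent Haar-random pure state $\phi$ on $\cH_L$. The codeword is $\phi^{\otimes\lfloor n/L\rfloor}$, padded to length $n$.

Call a block good if it contains $\ell$ consecutive letters with no tear between them. Since $L<2\ell$ for large $n$, a block has at most one maximal untorn run that long. This run begins at the start of the block or just after a tear. So blocks are good independently, with probability
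\[
(1-p_n)^{\ell-1}(1+p_n(L-\ell))\to q:=e^{-\alpha\bar\ell}(1+\alpha(\bar L-\bar\ell)).
\]
Fix $\ep>0$. With probability tending to one, there are at least $M=\lfloor(1-\ep)qn/L\rfloor$ good blocks. Select an untorn window of $\ell$ letters from each of $M$ of them.

Let $z$ record where these windows start in the concatenated output, and the offset of each within its own block. One further value of $z$ marks failure. Crucially, $z$ need not say which block a window came from, since all blocks are identical. The number of values is therefore
\[
|\mathcal Z|\le1+\binom nML^M=2^{O(n\log\log n/\log n)}.
\]

Suppose first that the decoder is told $z$. The windows are then in the state $\omega^\phi=\tr_{\bar E}V\phi^{\otimes M}V^\dagger$, for the layout specified by the offsets. Also $\Ex\phi^{\otimes M}=\pi_\cS$, so Lemma~\ref{lem:sym} applies.

Let $P_\phi$ project onto the support of $\tr_{\bar E}[\Pi_EV\phi^{\otimes M}V^\dagger\Pi_E]$. As $\phi$ is pure, ${\rm rank}\,P_\phi\le{\rm rank}\,\Pi_E$. Moreover, $\Ex\tr\omega^\phi P_\phi\ge\tr\omega\Pi_E\to1$. By the gentle measurement lemma, the test $\Lambda_\phi=\Pi_BP_\phi\Pi_B$ has $\Ex\tr\omega^\phi\Lambda_\phi\to1$, while
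\[
\tr\omega_{\bar B}\Lambda_\phi\le2^{-\Delta+2\delta n}.
\]
Apply Lemma~\ref{lem:pack} with this single test. The random code with $\mu=\lfloor2^{\Delta-3\delta n}\rfloor$ messages has expected error $o(1)$, uniformly over the values of $z$ other than failure. Neither $\mu$ nor the law of the code depends on $z$. So some fixed codebook has vanishing error averaged over $z$, with decoding measurements $\{\Lambda^z_i\}_{i\le\mu}$.

To remove the side information, let $R$ be a uniform index into this codebook, and put $\Lambda_z=\sum_i|i\rangle\langle i|\otimes\Lambda_i^z$. Then $\tr(\omega_R\otimes\omega_\Y)\Lambda_z=1/\mu$. Lemma~\ref{lem:pack}, with $\beta=|\mathcal Z|/\mu$, yields a reliable unassisted code with $\mu2^{-o(n)}$ messages that does not use $z$.

Since $\Delta/n\to(1-\ep)qw/\bar L$, we conclude that $C\ge qw/\bar L$. With $x=\alpha/\kappa$, this reads
\begin{equation}\label{eq:rate}
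C\ge\frac{w}{1+w}\Big[h_A+x\big(c-w(h_A-c)\big)\Big]e^{-(1+2w)x}.
\end{equation}
Take $w=c/(2h_A+2cx)$. Then $w\le1/2$, $w(h_A-c)\le c/2$ and $2wx\le1$, so
\[
C\ge\frac23\,w\cdot\frac{h_A+cx}{2}\,e^{-1-x}=\frac c{6e}e^{-\alpha/\kappa}.
\]
For noiseless qubits, $h_A=c=1$ and every $w>0$ is allowed. Taking $w=1/\alpha$ in \eqref{eq:rate} gives $C\ge\frac{1+\alpha/2}{1+\alpha}e^{-1-\alpha/2}$. This proves Theorem~\ref{thm:un}.

\subsection{Quantum messages with an informed encoder}

Fix a large $J$. For each fragment of length $\ell\in[(\log n)/\kappa,\,J\log n]$, create a block of
\[
L=\max\Big\{\ell,\ \Big\lceil\frac{\kappa\ell+\log n}{2h_A}\Big\rceil\Big\}
\]
letters, whose window is its first $\ell$ letters. The encoder maps its input into $\cS$, writes each window on its fragment, and discards the rest of each block. The other fragments are not used.

This layout depends only on the multiset of lengths, which the decoder sees. Permuting fragments of equal length amounts to permuting their blocks, and that acts as the identity on $\cS$. The shuffle therefore has no effect.

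Each block contributes to $\Delta$ at least $\min\{c\ell,(\kappa\ell-\log n)/2\}-h_A$, and this minimum equals
\[
\tfrac12\big[(\kappa\ell-\log n)^+-((\kappa-2c)\ell-\log n)^+\big].
\]
The fragments longer than $J\log n$ contain at most $nJF_{2/J}$ letters, and $Jf(2/J)\to0$ as $J\to\infty$. By Lemma~\ref{lem:len}, for any $\delta>0$ and large $J$,
\[
\Delta/n\ge\tfrac12[f(\kappa)-f(\kappa-2c)]-\delta
\]
with probability tending to one.

We now use Klesse's one-shot theorem \cite{Klesse}, \cite[Thm.~3]{BBN}. Let $\mathcal K$ be a completely positive, trace-nonincreasing map on $\cS$ with $\nu$ Kraus operators, and let $k\le\dim\cS$. The theorem gives a $k$-dimensional subspace and a recovery channel with entanglement fidelity at least
\[
\tr\mathcal K(\pi_\cS)-\sqrt{k\nu}\,\|\mathcal K(\pi_\cS)\|_2 .
\]
Take $\mathcal K(\cdot)=\tr_{\bar E}[\Pi V(\cdot)V^\dagger\Pi]$ with $\Pi=\Pi_B\otimes\Pi_E$. By Lemma~\ref{lem:sym}, we have $\tr\mathcal K(\pi_\cS)\to1$, $\nu\le2^{sh_B-\Delta+\delta n}$ and $\|\mathcal K(\pi_\cS)\|_2^2\le2^{-sh_B+\delta n}$. So the fidelity tends to one for $k\le2^{\Delta-3\delta n}$.

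The true channel, followed by the measurement $\{\Pi_B,1-\Pi_B\}$, equals $\mathcal K$ plus a completely positive map. Its fidelity is therefore no smaller. Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:q}.

\section{Proofs of Lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:len}]
The case $x=0$ is trivial. By \cite[Lemmas 4 and 6]{SV}, the fragments of length at least $\gamma\log n$ number $(\alpha e^{-\alpha\gamma}+o(1))n/\log n$ and cover $((1+\alpha\gamma)e^{-\alpha\gamma}+o(1))n$ letters, in probability. Taking $\gamma=1/x$ gives
\[
F_x\to(x+\alpha)e^{-\alpha/x}-\alpha e^{-\alpha/x}=f(x).
\]
Convergence in mean follows from $0\le F_x\le x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The argument adapts the near-optimality of the pretty good measurement \cite{BK,MLW}. For disjoint subsystems $U,U'$, define on the support of $\rho_U$
\[
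\cP_{U\to U'}(Y)=\tr_U\big[\rho_{UU'}(\rho_U^{-1/2}Y\rho_U^{-1/2}\otimes1)\big].
\]
This map preserves the trace and sends $\rho_U$ to $\rho_{U'}$. It is a transposition followed by the channel with Choi operator $\rho_U^{-1/2}\rho_{UU'}\rho_U^{-1/2}$. The norm $\|\cdot\|_\tau$ is a monotone metric \cite{Petz}, meaning that $\|\mathcal E(Y)\|_{\mathcal E(\tau)}\le\|Y\|_\tau$ for every channel $\mathcal E$. It is also unchanged when $Y$ and $\tau$ are both transposed. Hence
\begin{equation}\label{eq:contract}
\|\cP_{U\to U'}(Y)\|_{\rho_{U'}}\le\|Y\|_{\rho_U}.
\end{equation}

A single such map need not be completely positive. In a composition of two, however, the transpositions cancel. With $G'=A_{m+1}\cdots A_{2m}$, the map
\[
\cP=\cP_{G'\to R}\circ\cP_{G\to G'}
\]
is therefore a channel, and it sends $\rho_G$ to $\rho_R$. We extend it arbitrarily off the support of $\rho_G$.

Fix a Hermitian $X$ and write $\rho_U^X=\tr_{A_0}[\rho_{UA_0}(1\otimes X)]$. For $U\in\{G,G'\}$, let $\bar X_U$ be the average of $X$ over the $m$ factors of $U$, and put $Y_U=\rho_U^{1/2}\bar X_U\rho_U^{1/2}$. For any other $U'\in\{G,G',R\}$, exchangeability gives
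\begin{equation}\label{eq:exact}
\cP_{U\to U'}(Y_U)=\tr_U[\rho_{UU'}\bar X_U]=\rho_{U'}^X .
\end{equation}

Let $v=\tr\rho_{A_0}X^2$ and $t=\tr\rho_{A_0A_1}(X\otimes X)$, so that $|t|\le v$. By Cauchy--Schwarz,
\[
\|Y_U\|_{\rho_U}^2\le\tr\rho_U\bar X_U^2=t+(v-t)/m .
\]
By \eqref{eq:contract} and \eqref{eq:exact}, applied from the other of $G,G'$, the same bound holds for $\|\rho_U^X\|_{\rho_U}^2$. The inner product of $Y_U$ and $\rho_U^X$ associated with this norm is $\tr\rho_U^X\bar X_U=t$. Thus
\[
\|\rho_U^X-Y_U\|_{\rho_U}^2\le2(v-t)/m\le4v/m .
\]
Finally, \eqref{eq:exact} gives
\[
\cP(\rho_G^X)-\rho_R^X=\cP(\rho_G^X-Y_G)+\cP_{G'\to R}(\rho_{G'}^X-Y_{G'}).
\]
By \eqref{eq:contract}, this has norm at most $4\sqrt{v/m}$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The asymptotic equipartition property of the channel max-information \cite[Thm.~8]{FWTB} provides channels $\mathcal M_\ell$ with $\|\mathcal M_\ell-\N^{\otimes\ell}\|_\diamond\to0$ whose Choi operators satisfy
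\begin{equation}\label{eq:imax}
\mathsf J\le\lambda\,1\otimes\sigma,\qquad\log\lambda\le\kappa\ell+o(\ell),
\end{equation}
for some states $\sigma$. Singh \cite{Singh} combined this property with a second-moment bound to study identification, and we combine the two here as well. Replacing $\N^{\otimes\ell}$ by $\mathcal M_\ell$ changes each conditional entropy by $o(\ell)$, uniformly in $U$ \cite{WinterCont}.

We may also assume that $\sigma>0$ and that $\mathsf J$ commutes with $1\otimes\sigma$. To arrange this, round each eigenvalue of $\sigma$ up to the nearest power of two that is at least $d^{-\ell}$, and normalize. This preserves \eqref{eq:imax} with $4\lambda$ in place of $\lambda$, and leaves $O(\ell)$ distinct eigenvalues. Then pinch the output with respect to the eigenspaces of $\sigma$. Pinching is a mixture of $O(\ell)$ unitaries, so it changes the conditional entropies by $O(\log\ell)$.

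Let $\mathcal M$ be the resulting channel, and let $\omega,\hat\omega$ now denote its outputs. Take an orthonormal Hermitian basis $\{e_a\}$ of operators on $B'$, and put $X_a=\mathcal M^*(\sigma^{-1/4}e_a\sigma^{-1/4})$. Then $\sigma^{-1/4}\mathsf J\sigma^{-1/4}=\sum_aX_a^T\otimes e_a$, so
\[
\Big(\sum_aX_a^2\Big)^T=\tr_{B'}[\mathsf J^2\sigma^{-1}]\le\lambda\tr_{B'}\mathsf J=\lambda\,1 .
\]
With $\tau=\rho_U\otimes\sigma$, expanding in this basis gives
\begin{equation}\label{eq:chi}
\|\omega-\hat\omega\|_\tau^2=\sum_a\big\|\tr_{A^{\otimes\ell}}[(\rho-\hat\rho)X_a]\big\|_{\rho_U}^2\le\theta\lambda .
\end{equation}

Write $\mathsf E_\gamma(\omega\|\tau)=\max_\Lambda\tr(\omega-\gamma\tau)\Lambda$, where $\Lambda$ ranges over tests. Every test has $\|\tau^{1/4}\Lambda\tau^{1/4}\|_2^2\le\tr\tau\Lambda$. So \eqref{eq:chi} implies
\[
\tr(\omega-\hat\omega)\Lambda\le\sqrt{\theta\lambda\tr\tau\Lambda}\le\frac{\theta\lambda}{2\gamma}+\frac\gamma2\tr\tau\Lambda ,
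\]
and hence
\begin{equation}\label{eq:hockey}
\mathsf E_\gamma(\omega\|\tau)\le\mathsf E_{\gamma/2}(\hat\omega\|\tau)+\frac{\theta\lambda}{2\gamma}.
\end{equation}
Frenkel's formula \cite{Frenkel}, in the form given in \cite{HT}, states that
\[
D(\omega\|\tau)\ln2=\int_1^\infty\Big(\frac{\mathsf E_\gamma(\omega\|\tau)}\gamma+\frac{\mathsf E_\gamma(\tau\|\omega)}{\gamma^2}\Big)d\gamma .
\]
The second term integrates to a number in $[0,1]$. In the first term, use $\mathsf E_\gamma\le1$ for $\gamma\le2+\theta\lambda$ and \eqref{eq:hockey} for larger $\gamma$. This yields
\[
D(\omega\|\tau)\le D(\hat\omega\|\tau)+\log(2+\theta\lambda)+\tfrac32\log e .
\]
The same holds with $\omega$ and $\hat\omega$ exchanged. Now $D(\omega\|\tau)=-H(B'|U)_\omega-\tr\omega_{B'}\log\sigma$, and $\omega_{B'}=\hat\omega_{B'}$. The lemma follows from \eqref{eq:imax}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
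Let $\Sigma=\sum_z\Lambda_z$ and $\Lambda=\Sigma(\Sigma+1/n)^{-1}$. Then $\Lambda\le n\Sigma$. Since $x/(x+1/n)$ is operator monotone, also $\Lambda\ge\Lambda_z/(1+1/n)$ for every $z$. Thus
\[
\tr\omega\Lambda\ge1-\ep-1/n,\qquad\tr(\omega_R\otimes\omega_\Y)\Lambda\le n\beta .
\]
Use position-based coding \cite{AJW}. The parties share $\mu$ copies of the bipartite state, and the encoder sends its part of the $i$th copy. The decoder uses the square-root measurement of the tests $\Lambda_{R_i\Y}$. The Hayashi--Nagaoka inequality \cite{HN} bounds the error probability by $2(\ep+1/n)+4\mu n\beta$. When $R$ is classical, the shared copies are just a random codebook.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
We first show that the window outputs $B_1,\dots,B_M$ are nearly independent. Fix a block $A'$ of length $L$, with window length $\ell$ and window output $B_j$. Let $D_L=\dim\cH_L$, and let $U$ consist of the $k$ earlier blocks of length $L$. Blocks of other lengths are independent of $UA'$, so $I(B_j;B_1^{j-1})\le I(B_j;U)$.

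The state of $UA'$ is maximally mixed on ${\rm Sym}^{k+1}(\cH_L)$; see \cite{Harrow}. It can be written as
\[
\rho_{UA'}=\frac{1+\sum_{i\le k}\mathsf F_i}{D_L+k}\,(\rho_U\otimes1),
\]
where $\mathsf F_i$ swaps $A'$ with the $i$th block of $U$. For traceless Hermitian $X$ on $\cH_L$, it follows that
\[
\tr_{A'}[\rho_{UA'}X]=\frac{\sum_iX_i}{D_L+k}\,\rho_U .
\]
The two factors commute, and any two blocks are in the state $(1+\mathsf F)/(D_L(D_L+1))$. The squared $\|\cdot\|_{\rho_U}$ norm of this operator is therefore
\[
\frac{\tr X^2}{(D_L+k)^2}\Big(\frac k{D_L}+\frac{k(k-1)}{D_L(D_L+1)}\Big)
\le\frac k{D_L^2}\tr\pi_{\cH_L}X^2 .
\]
Removing the trace part of a general $X$ only decreases $\tr\pi_{\cH_L}X^2$. So $\rho_{UA'}$ and $\rho_U\otimes\pi_{\cH_L}$ are $(n/D_L^2)$-close, and they remain so when $A'$ is reduced to its window. By Lemma~\ref{lem:transfer}, \eqref{eq:type} and \eqref{eq:layout},
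\[
I(B_j;U)\le(\kappa\ell+\log n-2\log D_L)^++\eta(\ell)=o(\log n).
\]

Let $\sigma_B$ and $\sigma_E$ be the output and environment states for the input $\rho_*$. By \eqref{eq:type}, $D(\omega_{B_j}\|\sigma_B^{\otimes\ell_j})=O(\log\log n)$. Hence
\begin{multline*}
D(\omega_{\bar B}\|\sigma_B^{\otimes s})=\sum_jI(B_j;B_1^{j-1})\\
+\sum_jD(\omega_{B_j}\|\sigma_B^{\otimes\ell_j})=o(n).
\end{multline*}
Let $\Pi_B$ project onto the eigenspaces of $\omega_{\bar B}$ with eigenvalue at most $2^{-sh_B+\delta n}$. Its complement has rank at most $2^{sh_B-\delta n}$. By Hoeffding's inequality, the eigenvalues of $\sigma_B^{\otimes s}$ above $2^{-sh_B+\delta n/2}$ have total weight $2^{-\Omega(n)}$. So $\tr\sigma_B^{\otimes s}(1-\Pi_B)=2^{-\Omega(n)}$. Data processing for this binary measurement gives
\[
\tr\omega_{\bar B}(1-\Pi_B)\le\frac{D(\omega_{\bar B}\|\sigma_B^{\otimes s})+1}{\Omega(n)}=o(1).
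\]

For the environment, put $\xi_j=\sigma_E^{\otimes\ell_j}\otimes\rho_*^{\otimes(L_j-\ell_j)}$, so that $\sum_jH(\xi_j)=sh_B-\Delta$. By \eqref{eq:type}, the part of $\bar E$ that belongs to block $j$ has a state bounded by $L_j^{O(1)}\xi_j$. On its support, the observable $-\log\xi_j$ is $O(L_j)$. By Hoeffding's inequality, it lies within $L_j^{2/3}$ of $H(\xi_j)$ except with probability $L_j^{O(1)}e^{-\Omega(L_j^{1/3})}$. Its mean absolute deviation from $H(\xi_j)$ is thus $o(\log n)$.

These observables commute. By Markov's inequality, their sum is at most $sh_B-\Delta+\delta n$ with probability $1-o(1)$. The corresponding spectral projector $\Pi_E$ of $\bigotimes_j\xi_j$ has the stated rank.

Finally, $\dim{\rm Sym}^{k}(\cH_L)\ge D_L^k/k!\ge(D_L/n)^k$ for $k\le n$. By \eqref{eq:type} and \eqref{eq:layout}, each block satisfies $\log(D_L/n)\ge\kappa\ell-h_AL-O(\log L)$. Summing over the blocks gives $\log\dim\cS\ge\Delta-o(n)$.
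\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{SV} I. Shomorony and A. Vahid, ``Communicating over the torn-paper channel,'' arXiv:2005.12895, 2020.
\bibitem{RVS} A. N. Ravi, A. Vahid, and I. Shomorony, ``Recovering a message from an incomplete set of noisy fragments,'' arXiv:2407.05544, 2024.
\bibitem{LRcodes} J. Liu and N. Raviv, ``Capacity achieving torn paper codes,'' arXiv:2609.00522, 2026.
\bibitem{XW} R. Xu and L. Wang, ``Achieving torn-paper channel capacity with successive revelation,'' arXiv:2608.24506, 2026.
\bibitem{LR} J. Liu and N. Raviv, ``The capacity of the noisy torn paper channel and the noisy shuffling channel,'' arXiv:2610.19300, 2026.
\bibitem{KK} J. von Korff and J. Kempe, ``Quantum color-coding is better,'' arXiv:quant-ph/0405086, 2004.
\bibitem{BRS} S. D. Bartlett, T. Rudolph, and R. W. Spekkens, ``Reference frames, superselection rules, and quantum information,'' \emph{Rev. Mod. Phys.}, vol. 79, 2007.
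\bibitem{Diebra} A. Diebra, D. Gonz\'alez-Lociga, M. Hillery, J. Calsamiglia, and E. Bagan, ``Quantum-enhanced zero-error communication and storage under positional uncertainty,'' arXiv:2605.28945, 2026.
\bibitem{BL} S. Bhalerao and F. Leditzky, ``Improving quantum communication rates with permutation-invariant codes,'' arXiv:2508.09978, 2025.
\bibitem{WinterID} A. Winter, ``Quantum and classical message identification via quantum channels,'' \emph{Quantum Inf. Comput.}, vol. 4, 2004.
\bibitem{HW} P. Hayden and A. Winter, ``Weak decoupling duality and quantum identification,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{DS} I. Devetak and P. W. Shor, ``The capacity of a quantum channel for simultaneous transmission of classical and quantum information,'' \emph{Commun. Math. Phys.}, vol. 256, 2005.
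\bibitem{HP} F. Hiai and D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.}, vol. 143, 1991.
\bibitem{Klesse} R. Klesse, ``Approximate quantum error correction, random codes, and quantum channel capacity,'' \emph{Phys. Rev. A}, vol. 75, 2007.
\bibitem{BBN} I. Bjelakovi\'c, H. Boche, and J. N\"otzel, ``Entanglement transmission and generation under channel uncertainty: Universal quantum channel coding,'' arXiv:0811.4588.
\bibitem{BK} H. Barnum and E. Knill, ``Reversing quantum dynamics with near-optimal quantum and classical fidelity,'' \emph{J. Math. Phys.}, vol. 43, 2002.
\bibitem{MLW} H. K. Mishra, L. Lami, and M. M. Wilde, ``Near-optimal performance of square-root measurement for general score functions and quantum ensembles,'' preprint, 2025.
\bibitem{Petz} D. Petz, ``Monotone metrics on matrix spaces,'' \emph{Linear Algebra Appl.}, vol. 244, 1996.
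\bibitem{FWTB} K. Fang, X. Wang, M. Tomamichel, and M. Berta, ``Quantum channel simulation and the channel's smooth max-information,'' arXiv:1807.05354.
\bibitem{Singh} S. Singh, ``The entanglement-assisted transmission capacity is a strong converse bound for identification,'' arXiv:2608.11000, 2026.
\bibitem{WinterCont} A. Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol. 347, 2016.
\bibitem{Frenkel} P. E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol. 7, 2023.
\bibitem{HT} C. Hirche and M. Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Commun. Math. Phys.}, vol. 405, 2024.
\bibitem{AJW} A. Anshu, R. Jain, and N. A. Warsi, ``Building blocks for communication over noisy quantum networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
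\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Harrow} A. W. Harrow, ``The church of the symmetric subspace,'' arXiv:1308.6595, 2013.
\end{thebibliography}
}

\end{document}
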